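# On the Price of Two Dimensional Learning: How Much of a Subspace Survives the Projection $LXR^\top$

Claude

*Autonomous unpublished manuscript*

**Abstract**—Two dimensional learning replaces a general linear projection of matrix data by a map $X\mapsto LXR^\top$ with a $p\times q$ output. In this paper, we determine what this restriction costs on an arbitrary $k$-dimensional subspace of real matrices. We first prove an approximate min–max theorem: the largest dimension that can be retained is either $pq$ or within a factor 3 of an explicit covering number. For tensors of order $h$ the factor is $2^h-1$. We then show that there is often no cost at all. If a parameter $\Delta$, which measures the concentration of the subspace on few row and column directions, is at most $\min(p,q)/4$, then almost every projection retains exactly $\min(k,pq)$ dimensions. Finally, for $n\times n$ matrices with at most $a\le n/2$ nonzero entries in each row and column, we locate the threshold for lossless square projections up to replacing $a$ by $a+2$. The same argument proves the minimum degree conjecture of Krivelevich, Lew and Michaeli on graph rigidity up to an additive 2, in every dimension. All results concern exact rank and injectivity, not conditioning.

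**Index Terms**—Two dimensional learning, metric learning, bilinear projections, min–max theorems, matrix completion, rigidity.

## 1 Introduction

Many learning algorithms for images and multichannel signals reduce an instance $X\in\mathbb R^{m\times n}$ to a small matrix $LXR^\top\in\mathbb R^{p\times q}$. This construction underlies two dimensional versions of principal component analysis [2], discriminant analysis [3] and metric learning [1], [4]. It has $pm+qn$ parameters, whereas a general linear map with the same output has $pqmn$.

Wu *et al.* [1] analyzed the statistical benefit of this saving through the Rademacher complexity of two dimensional metric learning (2DML). They also suggested that the compressed matrix may serve as a signature of the original signal. A complexity bound, however, says nothing about what the smaller model has discarded, and the output size in [1] is chosen by cross-validation. Suppose that the relevant variation of the data lies in a subspace $\mathcal S$ of dimension $k$. A general linear map retains all of it with $k$ outputs. For a two dimensional map, three questions arise:

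1. Which properties of $\mathcal S$ force information to be lost?
2. When are $pq=k$ outputs enough, so that the saving in parameters is free?
3. Where does the transition between these regimes occur?

Two-sided sketches have been analyzed for particular models, such as sparse matrices [5] and spans of rank-one tensors [6]. Those results give stable guarantees, but they are sufficient conditions with constant or logarithmic slack. When $\mathcal S$ is spanned by matrix entries, the exact question is equivalent to describing the correctable erasure patterns of generic product codes, and it is dual to low-rank matrix completion [7]. Even in that case the natural counting criterion fails [8]. We know of no characterization for arbitrary subspaces.

Our first contribution is to show that, up to a factor 3, there is only one obstruction besides the output size: a large part of $\mathcal S$ may be carried by few row and column directions. Our second contribution is an exact theorem. When this obstruction is absent with a constant margin, a two dimensional projection retains precisely as many dimensions as the best unrestricted one. Third, for square sparsity patterns of bounded degree, we find the threshold up to an additive constant in the degree. The results also have consequences for matrix completion, graph rigidity and tensor ranks.

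We work over the reals in exact arithmetic, and we do not bound the distortion of the projections. The proofs are given in the appendices.

## 2 Two Dimensional Projections

The main symbols are collected in Table 1.

**TABLE 1. Summary of Notations**

| Notation | Description |
|---|---|
| $\mathcal S$, $k$ | A nonzero subspace of $\mathbb R^{m\times n}$ and its dimension |
| $L$, $R$ | Projection matrices of sizes $p\times m$ and $q\times n$ |
| $\rho_{p,q}$ | The largest dimension retained by a $p\times q$ projection |
| $\tau_{p,q}$ | The covering number |
| $\Delta$ | The degree of $\mathcal S$ |
| $D_s$ | The dimension of the set of rank-$s$ matrices in $\mathcal S$ |

### 2.1 Problem Setup

The subspace $\mathcal S$ may be the span of the differences of training examples, a principal subspace, or a structural model.

**Definition 1 (Retained dimension).** *For positive integers $p,q$, let*
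$$\rho_{p,q}(\mathcal S)=\max_{L,R}\ \dim\{LXR^\top: X\in\mathcal S\}.$$
*A pair $(L,R)$ is* lossless *on $\mathcal S$ if $X\mapsto LXR^\top$ is injective on $\mathcal S$.*

The maximum is attained outside the zero set of a nonzero polynomial, and hence by almost every pair.

**Remark 1.** Suppose that all differences of instances lie in $\mathcal S$. If $(L,R)$ is lossless, every quadratic form on $\mathcal S$ is a quadratic form in $LXR^\top$. A Mahalanobis metric learned on the $p\times q$ signatures then attains the same optimal loss as one learned on the vectorized data, for any loss that depends only on the distances. If the pair is not lossless, some nonzero difference in $\mathcal S$ is invisible to every later stage.

### 2.2 Theory

For subspaces $A\subseteq\mathbb R^m$ and $B\subseteq\mathbb R^n$, write
$$\mathcal W(A,B)=A\otimes\mathbb R^n+\mathbb R^m\otimes B .$$
Its elements are sums of a matrix with columns in $A$ and a matrix with rows in $B$. Every $p\times q$ projection maps it into a space of dimension at most $q\dim A+p\dim B$.

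**Definition 2 (Covering number).** *Let*
$$\tau_{p,q}(\mathcal S)=\min_{A,B}\Big[q\dim A+p\dim B+k-\dim\big(\mathcal S\cap\mathcal W(A,B)\big)\Big].\tag{1}$$

Each pair $(A,B)$ thus certifies an upper bound on $\rho_{p,q}$. The first theorem says that these certificates are complete up to a constant.

**Theorem 1.** *For every subspace $\mathcal S\subseteq\mathbb R^{m\times n}$ and all $p,q\ge1$,*
$$\min\{pq,\ \tau_{p,q}/3\}\ \le\ \rho_{p,q}\ \le\ \min\{pq,\ \tau_{p,q}\}.\tag{2}$$

To decide when nothing is lost, we measure how strongly $\mathcal S$ can concentrate on the spaces $\mathcal W(A,B)$.

**Definition 3 (Degree).** *Let*
$$\Delta(\mathcal S)=\max_{(A,B)\ne(0,0)}\frac{\dim(\mathcal S\cap\mathcal W(A,B))}{\dim A+\dim B}.$$

**Remark 2.** Let $X_1,\dots,X_k$ be a Frobenius-orthonormal basis of $\mathcal S$, and let $P_A,P_B$ be the orthogonal projectors onto $A,B$. The projector onto $\mathcal W(A,B)$ is at most $P_A\otimes I+I\otimes P_B$. Hence $\dim(\mathcal S\cap\mathcal W(A,B))\le\sum_t(\|P_AX_t\|_{\mathsf F}^2+\|X_tP_B\|_{\mathsf F}^2)$, and
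$$\Delta(\mathcal S)\le\max\Big\{\Big\|\sum_tX_tX_t^\top\Big\|_2,\ \Big\|\sum_tX_t^\top X_t\Big\|_2\Big\}.\tag{3}$$
Small spectral norms, which improve the generalization bound in [1], therefore also give a small degree. For the space of matrices supported on a fixed set of entries, $\Delta$ is the largest number of entries in a row or column.

A lossless $p\times p$ projection requires $p\ge\sqrt k$ and $p\ge\Delta$. The next theorem gives a converse, which has no slack in $k$ when the degree is small.

**Theorem 2.** *Let $\mathcal S\subseteq\mathbb R^{m\times n}$ have dimension $k$ and degree $\Delta$.*

*(a) If $\Delta\le\min(p,q)/4$, then*
$$\rho_{p,q}(\mathcal S)=\min\{k,pq\}.\tag{4}$$

*(b) Let $p^*$ be the least $p$ for which a lossless $p\times p$ projection exists, and let $M=\max\{\sqrt k,\Delta\}$. Then*
$$M\le p^*\le\lceil 17M/8\rceil .\tag{5}$$
*If $\Delta\le\sqrt k/4$, then $p^*=\lceil\sqrt k\,\rceil$.*

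For example, every 400-dimensional subspace of degree at most 5 is mapped bijectively onto the $20\times20$ matrices by almost every pair $(L,R)$. The subspace need not be random or generic, and $m,n$ play no role.

**Remark 3.** Neither the constant 3 in (2) nor the constant 4 in Theorem 2(a) can be replaced by a number below 2.

For the first, take the symmetric matrices of order $2p-2$. The row spaces of generic $L$ and $R$ share two independent vectors $u,v$. The relation $u^\top Xv=v^\top Xu$ then gives $\rho_{p,p}<p^2$. On the other hand, (3) gives $\Delta<p$, so $\tau_{p,p}=k=(p-1)(2p-1)$.

For the second, take two disjoint $a\times a$ blocks with $a\ge2$, and let $p=q=2a-1$. Here $\Delta=a$ and $k\le p^2$, but no projection is lossless (Appendix C.4).

Special cases and relatives of Theorem 1 have been studied in algebra. For $p=1$ and large $q$, the number $\rho_{p,q}$ is the maximum rank in a linear space of matrices. Its comparison with a cover goes back to Flanders [9], [10]. The idea of differentiating a rational identity to obtain a tensor decomposition is taken from work of Cohen and Moshkovitz [11], [12]. The tangent space estimate used for Theorem 2 also appears in comparisons of slice rank with geometric rank [11], [13]. Those works bound unweighted ranks. Here the dependencies come from a grid of shared projection vectors, and averaging over the grid produces the weights in (1).

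### 2.3 Algorithm

The proof of Theorem 1 is constructive. Write $l_i$ and $r_j$ for the rows of $L$ and $R$.

> **Algorithm 1** Project and Certify
>
> **Input:** A basis $X_1,\dots,X_k$ of $\mathcal S$, and sizes $p,q$.
>
> 1. Draw Gaussian $L,R$. Form the $pq\times k$ matrix $F$ with entries $l_i^\top X_tr_j$, and let $\rho$ be its rank.
> 2. If $\rho=pq$, return $(L,R)$.
> 3. Select an invertible $\rho\times\rho$ submatrix $F_0$. Its rows form a set $\mathcal B$ of cells of the $p\times q$ grid.
> 4. Choose $(i,j)\notin\mathcal B$ minimizing $p\,|\mathcal B\cap\text{row }i|+q\,|\mathcal B\cap\text{column }j|$.
> 5. Let $f$ be row $(i,j)$ of $F$, restricted to the columns of $F_0$. Regard $\alpha=fF_0^{-1}$ as a function of $(L,R)$.
> 6. Set $A=\operatorname{span}\{\nabla_{l_i}\alpha_b: b\in\mathcal B\cap\text{column }j\}$ and $B=\operatorname{span}\{\nabla_{r_j}\alpha_b: b\in\mathcal B\cap\text{row }i\}$.
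>
> **Output:** The projection $(L,R)$ and the certificate $(A,B)$.

With probability one, $\rho=\rho_{p,q}$, and any certificate returned has cost at most $3\rho$ in (1). The derivatives are obtained from $\partial\alpha=(\partial f-\alpha\,\partial F_0)F_0^{-1}$. The algorithm therefore uses a number of arithmetic operations polynomial in $m,n,p,q$.

### 2.4 Higher Order Data

Let $\mathcal S\subseteq V_1\otimes\dots\otimes V_h$, where $V_i=\mathbb R^{n_i}$, and project mode $i$ to dimension $p_i$. For $J\subseteq[h]$, write $V_J=\bigotimes_{i\in J}V_i$ and $p_J=\prod_{i\in J}p_i$. Put $P=p_1\cdots p_h$, and let $\rho$ be the largest dimension of $(L_1\otimes\dots\otimes L_h)\mathcal S$.

A cover now consists of subspaces $A_J\subseteq V_{[h]\setminus J}$, one for each nonempty proper subset $J$. Set $\mathcal W=\sum_JA_J\otimes V_J$, with the modes placed in their original order. The covering number is
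$$\tau=\min\Big[\sum_Jp_J\dim A_J+\dim\mathcal S-\dim(\mathcal S\cap\mathcal W)\Big].$$

**Theorem 3.** *For every $h\ge2$, every such subspace and all output sizes,*
$$\min\Big\{P,\ \frac{\tau}{2^h-1}\Big\}\le\rho\le\min\{P,\tau\}.$$

### 2.5 Sparse Data

A *pattern of degree at most $a$* is the space of $n\times n$ matrices supported on a fixed set with at most $a$ entries in each row and column.

Symmetric features, such as covariances between channels, are usually projected by the same matrix on both sides. For a simple graph $H$ on $n$ vertices, let $\mathcal S_H$ be the space of symmetric matrices with zero diagonal that are supported on its edges.

**Theorem 4.** *Let $n,p\ge1$ and $a\ge0$ be integers.*

*(a) If $a+2\le\min\{p/2,\ p^2/n\}$, then almost every pair $L,R\in\mathbb R^{p\times n}$ is lossless on every pattern of degree at most $a$.*

*(b) If $a+2\le\min\{(p+1)/2,\ p(p+1)/n\}$, then for almost every $L\in\mathbb R^{p\times n}$, the map $X\mapsto LXL^\top$ is injective on $\mathcal S_H$ for every $H$ of maximum degree at most $a$.*

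*(c) Both statements hold with $a$ in place of $a+2$ if*
$$2p\le n\quad\text{and}\quad p\,(1-2p/n)^2\ge6.\tag{6}$$

*(d) Conversely, if $\min\{p/2,\ p^2/n\}<a\le n/2$, then some pattern of degree $a$ has no lossless $p\times p$ projection.*

The main step is a bound on the dimension of the set of low-rank matrices with a given support. It combines the rank diagrams of matrix Schubert varieties [14] with exposure in a random order. Random orders are used in a similar spirit in Radhakrishnan's proof of Brégman's theorem [15] and in Villányi's work on rigidity [16].

## 3 Applications

In place of experiments, we give four consequences. They are proved in Appendix D.

### 3.1 Sketching with Unknown Support

Dasarathy *et al.* [5] studied matrices with at most $a$ nonzero entries in each row and column, at unknown positions. They obtained efficient recovery from a two-sided sketch whose side is of order $\sqrt{an}\log n$. For uniform identifiability, without a claim of efficient recovery, the size can be determined almost exactly.

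**Corollary 1.** *Let $1\le a\le n/4$. A single $p\times p$ projection that distinguishes all such $n\times n$ matrices exists if $p\ge\max\{4a+4,\sqrt{(2a+2)n}\}$. It exists only if $p\ge\max\{4a,\sqrt{2an}\}$.*

### 3.2 Matrix Completion

A rank-$r$ matrix is *locally completable* from a set of entries if it is isolated among the matrices of rank at most $r$ that agree with it on those entries [17].

**Corollary 2.** *Let $1\le r<n$. Suppose that every row and column of an $n\times n$ array has at least*
$$\max\Big\{\frac{n+r}2,\ 2r-\frac{r^2}n\Big\}+2$$
*observed positions. Then almost every matrix of rank $r$ is locally completable from them.*

No randomness or expansion is required of the observed positions. The second term is the number of parameters per row.

### 3.3 Graph Rigidity

A graph is *$d$-rigid* if a generic placement of its vertices in $\mathbb R^d$ is locally determined, up to isometry, by its edge lengths. Krivelevich, Lew and Michaeli [18] conjectured that every $n$-vertex graph of minimum degree at least
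$$\delta_0(n,d)=\max\Big\{\frac{n+d}2-1,\ 2d-\frac{d(d+1)}n\Big\}$$
is $d$-rigid. The two terms come from the necessary conditions on connectivity and on the number of edges. They proved the conjecture for $d=O(\sqrt n)$. The strongest earlier results known to us are those of Jordán, Liu and Villányi [19]. They proved it for $n\ge29d$, and showed that minimum degree $n/2+d$ always suffices.

**Corollary 3.** *Let $1\le d\le n-2$. Every $n$-vertex graph of minimum degree at least $\delta_0(n,d)+2$ is $d$-rigid. If $p=n-d-1$ satisfies (6), then minimum degree $\delta_0(n,d)$ suffices. In particular, the conjecture holds for $d=\lfloor\gamma n\rfloor$ with any fixed $\gamma\in(1/2,1)$ and all large $n$.*

### 3.4 Partition Rank and Subrank

The *partition rank* $\operatorname{PR}(T)$ of a tensor is the least number of terms summing to $T$, each a product of two tensors on complementary nonempty sets of modes. The *subrank* $Q(T)$ is the size of the largest diagonal unit tensor obtainable from $T$ by linear maps on its modes.

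**Corollary 4.** *For every real tensor $T$ of order $h+1\ge3$, with both ranks taken over $\mathbb R$,*
$$\operatorname{PR}(T)\le(Q(T)+2)^h-2^h .$$

The exponent is optimal, since a generic tensor of side $n$ has partition rank of order $n$ and subrank $O(n^{1/h})$ [20]. The closest earlier result known to us is by Chen and Ye [21], who bound the smaller geometric rank in terms of the subrank, quadratically for order three.

## 4 Conclusion

We have characterized, up to a constant factor, the dimension that a two dimensional projection can retain on any subspace. When the degree is at most a quarter of each output size, the restriction to two dimensional maps costs no dimension. This complements the statistical benefit established in [1].

Three questions remain open here. The best constant in Theorem 2(a) lies between 2 and 4, and Theorem 4 suggests that it is asymptotically 2. The additive 2 in Corollary 3 has been removed only under (6). Finally, the conditioning of a lossless projection near the threshold $pq=k$ is not addressed by our arguments.

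## Appendix A: Proofs of Theorems 1 and 3

Theorem 1 is the case $h=2$ of Theorem 3. The upper bound holds because the image of $A_J\otimes V_J$ has dimension at most $p_J\dim A_J$. For the lower bound, assume $\rho<P$. We construct a cover of cost at most $(2^h-1)\rho$.

Treat the rows $x_{i,1},\dots,x_{i,p_i}$ of each $L_i$ as vectors of indeterminates. Each cell $c\in\prod_i[p_i]$ defines a linear functional on $\mathcal S$,
$$f_c(X)=\langle X,\ x_{1,c_1}\otimes\dots\otimes x_{h,c_h}\rangle .$$
Over the field of rational functions in the indeterminates, these functionals have rank $\rho$. Let $\mathcal B$ be a set of $\rho$ cells indexing a basis of their span.

**Choice of a cell.** For a nonempty proper subset $J\subset[h]$, let $N_J(c)$ count the cells of $\mathcal B$ that agree with $c$ on $J$. The coordinates in $J$ divide the grid into $p_J$ classes, each of size $P/p_J$. If class $u$ contains $\beta_u$ cells of $\mathcal B$, the Cauchy–Schwarz inequality gives
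$$\sum_{c\notin\mathcal B}N_J(c)=\sum_u\beta_u\Big(\frac P{p_J}-\beta_u\Big)\le\frac{\rho(P-\rho)}{p_J}.$$
There are $P-\rho>0$ cells outside $\mathcal B$. One of them therefore satisfies
$$\sum_{\emptyset\ne J\subsetneq[h]}p_JN_J(c)\le(2^h-2)\rho.\tag{7}$$

**Differentiation.** For this cell, write $f_c=\sum_{b\in\mathcal B}\alpha_bf_b$. The coefficients $\alpha_b$ are rational functions that do not depend on $X$. Let $\partial_i$ denote differentiation with respect to the row $x_{i,c_i}$ in a direction $y_i\in V_i$, and put $\partial_J=\prod_{i\in J}\partial_i$. Applying $\partial_{[h]}$ gives, for all $X\in\mathcal S$,
$$\langle X,y_1\otimes\dots\otimes y_h\rangle=\sum_{J\subseteq[h]}\sum_{b\in\mathcal B}\big(\partial_{[h]\setminus J}\,\alpha_b\big)\,\partial_Jf_b(X).\tag{8}$$
The derivative $\partial_Jf_b$ vanishes unless $b$ agrees with $c$ on $J$. In particular, there is no term with $J=[h]$.

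Evaluate (8) at a real point where all the $\alpha_b$ are defined. Let $\mathcal K\subseteq\mathcal S$ be the common kernel of the $f_b$, $b\in\mathcal B$, at this point. It has codimension at most $\rho$, and the terms with $J=\emptyset$ vanish on it.

For each remaining $J$, the factor $\partial_{[h]\setminus J}\,\alpha_b$ is a multilinear form in $(y_i)_{i\notin J}$. It is thus a tensor in $V_{[h]\setminus J}$, independent of $X$. Let $A_J$ be the span of these tensors over the $N_J(c)$ cells $b$ that agree with $c$ on $J$. The other factor is multilinear in $(y_i)_{i\in J}$, so (8) yields
$$\mathcal K\subseteq\sum_JA_J\otimes V_J,\qquad\dim A_J\le N_J(c).\tag{9}$$
By (7), this cover costs at most $(2^h-2)\rho+\rho$. ∎

At a Gaussian point, every minor that is not identically zero is nonzero with probability one. Algorithm 1 is therefore this construction for $h=2$.

## Appendix B: Proof of Theorem 2

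We use the following standard facts about semialgebraic sets [22].

- The dimension of a finite union is the maximum of the dimensions.
- A semialgebraic map does not increase dimension, and preserves it if injective.
- If all fibers of such a map have dimension at most $e$, its domain has dimension at most $e$ more than its image.
- A set of dimension $D$ contains a smooth manifold of dimension $D$.
- A set of less than full dimension has measure zero.

Let $D_s$ be the dimension of the set of matrices of rank exactly $s$ in $\mathcal S$. Only the ranks $s\ge1$ that occur in $\mathcal S$ are considered.

**Lemma 1.** *Almost every pair $(L,R)$ is lossless on $\mathcal S$ if, for all $s$ and all integers $0\le j\le\min(p,s)$,*
$$D_s\le(p-j)(s-j)+qj.\tag{10}$$
*For $p=q$, it suffices that $k\le p^2$ and that $D_s\le ps-s^2/4$ for all $s\le2p$.*

*Proof.* Consider the triples $(X,L,R)$ with $X\in\mathcal S$, $\|X\|_{\mathsf F}=1$, $\operatorname{rank}X=s$, $\operatorname{rank}LX=j$ and $LXR^\top=0$. The matrix $X$ ranges over a set of dimension $D_s-1$. Given $X$, the restriction of $L$ to its column space must have rank $j$, a condition of codimension $(p-j)(s-j)$. Given $X$ and $L$, the last equation imposes $qj$ independent linear conditions on $R$.

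By (10), the triples form a set of dimension less than $pm+qn$. Its projection to the pairs $(L,R)$ has measure zero, and there are finitely many choices of $(s,j)$.

For $p=q$, the right side of (10) equals $ps-j(s-j)$. This is at least $ps-s^2/4$. If $s\ge2p$, it is at least $p^2$, because $j\le p\le s/2$. ∎

**Lemma 2.** *$D_s\le\min\{2\Delta s,\ k\}$.*

*Proof.* Take a point $X$ on a smooth manifold of dimension $D_s$ consisting of rank-$s$ matrices in $\mathcal S$. Its tangent space lies in $\mathcal S$. It also lies in the tangent space at $X$ to the manifold of all rank-$s$ matrices. The latter is $\mathcal W(A,B)$, where $A$ and $B$ are the column and row spaces of $X$. Now apply Definition 3. ∎

**Part (a).** By transposition, assume $p\le q$. Passing to a subspace does not increase $\Delta$, so we may assume $k\le pq$ and prove injectivity. Lemma 2 gives $D_s\le\min\{ps/2,\ pq\}$.

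Put $e=s-j$. If $e\ge q$, the right side of (10) is at least $(p-j)q+qj=pq$. If $e<q$, then both $je\le pe$ and $je\le qj$, so
$$(p-j)e+qj=pe+qj-je\ge\frac{pe+qj}2\ge\frac{ps}2 .$$
Thus (10) holds in either case.

**Part (b).** The lower bound was noted before the theorem, and the last assertion follows from (a). Let $p\ge17M/8$, so that $k\le p^2$. For $s\le M/2$,
$$ps-s^2/4\ge2Ms\ge D_s .$$
The function $ps-s^2/4$ increases on $[0,2p]$ and is at least $M^2\ge k$ at $s=M/2$. It is therefore at least $D_s$ for $M/2\le s\le2p$ as well. Lemma 1 applies. ∎

## Appendix C: Proof of Theorem 4

### C.1 Low-Rank Matrices on a Graph

The following estimate improves the tangent space bound by a quadratic term.

**Lemma 3.** *If $H$ has $n$ vertices and maximum degree at most $a$, the rank-$s$ matrices in $\mathcal S_H$ form a set of dimension at most*
$$G_n(s)=(a+1)\Big(s-\frac{s(s+1)}{2(n+1)}\Big)+\frac s2 .$$

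*Proof.* Partition this set into finitely many semialgebraic pieces, on each of which the rank $r(I,J)$ of every submatrix $X_{I,J}$ is constant. Fix a piece $\mathcal V$. By symmetry, $r(I,J)=r(J,I)$.

Give the vertices independent uniform times $t_v\in[0,1]$. Put $J_y=\{v:t_v<y\}$, $E_i=J_{t_i}$ and $E_i^+=E_i\cup\{i\}$.

*Step 1: forced entries.* Call an edge $ij$ *forced* if $r(E_i^+,E_j^+)=r(E_i,E_j)$. The last row and column of that submatrix are then combinations of the earlier ones, so
$$X_{ij}=X_{i,E_j}\,(X_{E_i,E_j})^{\dagger}\,X_{E_i,j},$$
where $\dagger$ is the pseudoinverse and the right side is zero if $E_i$ or $E_j$ is empty. Every entry $(i',j')$ on the right has $t_{i'}+t_{j'}<t_i+t_j$. By induction on this sum, an element of $\mathcal V$ is determined by its entries on the unforced edges. Hence $\dim\mathcal V$ is at most the number of unforced edges.

*Step 2: counting them.* Define
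$$\phi_i(y)=r(E_i^+,J_y)-r(E_i,J_y).$$
This indicates whether row $i$, restricted to the columns $J_y$, is independent of the earlier rows. Also define
$$\pi_{ij}=r(E_i^+,E_j^+)-r(E_i^+,E_j)-r(E_i,E_j^+)+r(E_i,E_j).$$
Adding a column preserves the independence of a row from other rows, so $\pi_{ij}\ge0$. Moreover $\pi_{ij}=\pi_{ji}$, and the sum over all ordered pairs telescopes to $s$. The identity
$$r(E_i^+,E_j^+)-r(E_i,E_j)=\phi_i(t_j)+\phi_j(t_i)+\pi_{ij}$$
now gives
$$\dim\mathcal V\le\frac s2+\sum_j\sum_{i\sim j}\phi_i(t_j).\tag{11}$$

*Step 3: removing the dependence on $t_j$.* For $i\ne j$, let $\psi_{ij}(y)$ be defined as $\phi_i(y)$, but with row $j$ and column $j$ deleted. It does not depend on $t_j$. Column $j$ is absent from $J_{t_j}$, and deleting an earlier row cannot destroy independence. Thus $\phi_i(t_j)\le\psi_{ij}(t_j)$, and
$$\mathbb E\,\phi_i(t_j)\le\mathbb E\int_0^1\psi_{ij}(y)\,dy.\tag{12}$$

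Fix $y$. The set $Z_y=\{i:\phi_i(y)=1\}$ is the greedy basis of the rows restricted to $J_y$. Deleting column $j$ changes the greedy basis to a subset $Z'\subseteq Z_y$. Deleting row $j$ next changes it to a set $Z''\supseteq Z'\setminus\{j\}$ with $|Z''|\le|Z'|$. So $Z''$ contains at most one element outside $Z_y$, and contains none unless $j\in Z_y$. Consequently,
$$\sum_{i\sim j}\psi_{ij}(y)\le\sum_{i\sim j}\phi_i(y)+\phi_j(y).$$
Summing over $j$ bounds the total by $(a+1)|Z_y|\le(a+1)\min\{s,|J_y|\}$.

For an independent uniform $y$, the size $|J_y|$ is uniform on $\{0,\dots,n\}$. Therefore
$$\mathbb E\int_0^1\min\{s,|J_y|\}\,dy=s-\frac{s(s+1)}{2(n+1)}.$$
Together with (11) and (12), this proves the lemma. ∎

There are finitely many patterns and graphs, so it is enough to treat one at a time.

### C.2 Patterns

Apply Lemma 3 to $\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$, which has order $2n$ and rank $2s$. Since $(2s+1)/(2n+1)\ge s/n$ and $s\le n$,
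$$D_s\le(a+1)\Big(2s-\frac{s^2}n\Big)+s\le(a+2)\Big(2s-\frac{s^2}n\Big).\tag{13}$$
Under the hypotheses of either (a) or (c), $k\le an\le p^2$. By Lemma 1, it remains to show $D_s\le ps-s^2/4$ for $s\le2p$.

For (a), put $N=\max\{n,2p\}$, so that $a+2\le p^2/N$. Then (13) gives
$$D_s\le p^2\Big(1-\big(1-\tfrac sN\big)^2\Big)\le p^2\Big(1-\big(1-\tfrac s{2p}\big)^2\Big)=ps-\frac{s^2}4 .$$

For (c), put $\theta=p/n\le1/2$, so that $a\le\theta p$. By (13), $D_s/s\le2a+3-as/n$. We compare this affine function with $p-s/4$ at the ends of $[0,2p]$. At $s=0$, we have $2a+3\le p$, because $p(1-2\theta)\ge6$. At $s=2p$, condition (6) gives
$$3+2a(1-\theta)\le3+\frac p2\big(1-(1-2\theta)^2\big)\le\frac p2 .$$

### C.3 Symmetric Projections

Let $X$ be symmetric of rank $s$. Write $X=C\Sigma C^\top$, where $C$ has $s$ independent columns and $\Sigma$ is diagonal with entries $\pm1$. The map $L\mapsto Y=LC$ is a linear surjection, and $LXL^\top=0$ means $Y\Sigma Y^\top=0$.

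If such a $Y$ has rank $j$, its row space is totally isotropic, so $j\le\min(p,s/2)$. Choose $j$ independent rows $Y_0$. The map $Y_0\mapsto Y_0\Sigma Y_0^\top$ is a submersion at matrices of full row rank, so $Y_0$ has $js-\binom{j+1}2$ parameters. The other rows contribute $(p-j)j$. These matrices $L$ therefore have codimension at least
$$c(j)=(p-j)(s-j)+\binom{j+1}2 .$$

In the allowed range, $c(j)-c(j-1)=3j-1-p-s<0$. The minimum is thus attained at the largest allowed $j$. It equals $\binom{p+1}2$ if $s\ge2p$, and $p\ell-\binom\ell2$ if $\ell=\lceil s/2\rceil\le p$.

Under either (b) or (c), $\dim\mathcal S_H\le an/2\le\binom{p+1}2$. Put $N=\max\{n,2p\}$. We have $G_n\le G_N$, and $G_N$ increases on $[0,N]$, so $D_s\le G_N(2\ell)$. By the incidence argument of Lemma 1, it is enough to prove
$$\frac{G_N(2\ell)}\ell=(a+1)\Big(2-\frac{2\ell+1}{N+1}\Big)+1\le p-\frac{\ell-1}2\qquad(1\le\ell\le p).\tag{14}$$
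Both sides of the inequality are affine in $\ell$, so we may check it at $\ell=0$ and $\ell=p$.

For (b), we have $a+2\le p(p+1)/N$. At $\ell=0$, the left side is at most $2a+3\le p$. At $\ell=p$, the factor $2-(2p+1)/(N+1)$ lies between $1$ and $2-2p/N$. The left side is therefore at most
$$(a+2)\Big(2-\frac{2p}N\Big)\le2(p+1)\frac pN\Big(1-\frac pN\Big)\le\frac{p+1}2 .$$

For (c), we have $N=n$ and $a\le\theta(p+1)$, where $\theta=p/n$. The left side of (14) is at most $2a+3-2a\ell/n$. At $\ell=0$ this is at most $p$, because $(p+1)(1-2\theta)\ge6$. At $\ell=p$ it is at most
$$3+\frac{p+1}2\big(1-(1-2\theta)^2\big)\le\frac{p+1}2 .$$

### C.4 The Converse

If $a>p^2/n$, a pattern with exactly $a$ entries in each row and column has dimension greater than $p^2$.

If $a>p/2$, take two disjoint diagonal $a\times a$ blocks, with coordinate spaces $U_1,U_2$. For any $L,R$, there are $u_i,v_i\in U_i$ with
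$$(u_1,u_2)\ne0,\qquad(v_1,v_2)\ne0,\qquad Lu_1=Lu_2,\qquad Rv_1=Rv_2 .$$
If one of the four vectors is zero, its partner is a nonzero kernel vector of $L$ or $R$. A rank-one matrix in that block is then mapped to zero. Otherwise $u_1v_1^\top-u_2v_2^\top$ is nonzero and is mapped to zero. ∎

## Appendix D: Proofs of the Corollaries

**Corollary 1.** The differences of two admissible matrices are exactly the matrices with at most $2a$ nonzero entries in each row and column. Indeed, by Kőnig's edge coloring theorem, a bipartite graph of maximum degree $2a$ splits into two of maximum degree $a$. Apply Theorem 4(a) and (d) with $2a$ in place of $a$. ∎

The next two proofs use the dualities described in [7]. We include the short arguments that are needed.

**Corollary 2.** Put $p=n-r$. The unobserved positions form a pattern whose degree $a$ satisfies $a+2\le\min\{p/2,p^2/n\}$. Given a matrix $X_0$ of rank $r$, choose $L,R\in\mathbb R^{p\times n}$ whose kernels are its column and row spaces. Losslessness depends only on these kernels, so by Theorem 4(a) it holds for almost every $X_0$.

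The tangent space at $X_0$ to the rank-$r$ manifold is $\{X:LXR^\top=0\}$. No nonzero element of it vanishes on all observed positions. The observation map is thus an immersion at $X_0$, and is locally injective. ∎

**Corollary 3.** Let $H$ be the complement of the graph, let $a$ be its maximum degree, and put $p=n-d-1$. Direct calculation gives
$$n-1-\delta_0(n,d)=\min\{(p+1)/2,\ p(p+1)/n\}.$$
By Theorem 4(b) or (c), a generic $L$ makes $X\mapsto LXL^\top$ injective on $\mathcal S_H$. Its kernel has dimension $d+1$ and contains a vector with no zero coordinate. Rescaling the columns of $L$ preserves injectivity, because $\mathcal S_H$ is invariant under invertible diagonal congruences. We may therefore assume $L\mathbf 1=0$.

Extend $\mathbf 1$ to a basis of $\ker L$ by the columns of a matrix $Z\in\mathbb R^{n\times d}$. Its rows $z_i$ affinely span $\mathbb R^d$. Let $W$, with rows $w_i$, be an infinitesimal motion of the graph at this placement, and put
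$$X_{ij}=\langle z_i-z_j,\ w_i-w_j\rangle .$$
This matrix vanishes on the diagonal and on the edges of the graph, so $X\in\mathcal S_H$. With $u_i=\langle z_i,w_i\rangle$,
$$X=u\mathbf 1^\top+\mathbf 1u^\top-ZW^\top-WZ^\top .$$
Hence $LXL^\top=0$, and so $X=0$. Every infinitesimal motion is thus a motion of the complete graph, and is trivial. One infinitesimally rigid placement implies generic rigidity [23]. ∎

**Corollary 4.** Let $\mathcal S$ be the span of the slices of $T$ along its first mode. For any basis $(X_t)$ of $\mathcal S$, we can write $T=\sum_tw_t\otimes X_t$ with linearly independent $w_t$. Take all output sizes equal to $p=Q(T)+1$.

Suppose that a projection mapped $\mathcal S$ onto $(\mathbb R^p)^{\otimes h}$. We could then choose the basis so that $X_t\mapsto e_t^{\otimes h}$ for $t\le p$. Sending $w_t$ to $e_t$ for $t\le p$, and to zero otherwise, would give $Q(T)\ge p$. Hence $\rho\le p^h-1$.

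Now use (9), with a basis of $\mathcal S$ extending one of $\mathcal K$. Since $N_J(c)\le p^{h-|J|}-1$,
$$\operatorname{PR}(T)\le\rho+\sum_J\dim A_J\le\sum_{J\subsetneq[h]}\big(p^{h-|J|}-1\big)=(p+1)^h-2^h .\qquad∎$$

## References

[1] D. Wu, F. Zhou, B. Wang, Q. Lao, C. M. Wong, C. Shui, Y. Zhou, and F. Wan, "On the benefits of two dimensional metric learning," *IEEE Transactions on Knowledge and Data Engineering*.

[2] J. Ye, "Generalized low rank approximations of matrices," *Machine Learning*, 2005.

[3] J. Ye, R. Janardan, and Q. Li, "Two-dimensional linear discriminant analysis," in *NIPS*, 2005.

[4] K. Song, F. Nie, and J. Han, "Two dimensional large margin nearest neighbor for matrix classification," in *IJCAI*, 2017.

[5] G. Dasarathy, P. Shah, B. N. Bhaskar, and R. D. Nowak, "Sketching sparse matrices, covariances, and graphs via tensor products," *IEEE Transactions on Information Theory*, 2015.

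[6] M. A. Iwen, D. Needell, E. Rebrova, and A. Zare, "Lower memory oblivious (tensor) subspace embeddings with fewer random bits: Modewise methods for least squares," *SIAM Journal on Matrix Analysis and Applications*, 2021.

[7] J. Brakensiek, M. Dhar, J. Gao, S. Gopi, and Z. Zhang, "Rigidity matroids and linear algebraic matroids with applications to matrix completion and tensor codes," arXiv preprint, 2024.

[8] L. Holzbaur, S. Puchinger, E. Yaakobi, and A. Wachter-Zeh, "Correctable erasure patterns in product topologies," in *ISIT*, 2021.

[9] H. Flanders, "On spaces of linear transformations with bounded rank," *Journal of the London Mathematical Society*, 1962.

[10] M. Fortin and C. Reutenauer, "Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank," *Séminaire Lotharingien de Combinatoire*, 2004.

[11] A. Cohen and G. Moshkovitz, "Structure vs. randomness for bilinear maps," arXiv:2102.04657, 2021.

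[12] A. Cohen and G. Moshkovitz, "Partition and analytic rank are equivalent over large fields," *Duke Mathematical Journal*, 2023.

[13] K. Adiprasito, D. Kazhdan, and T. Ziegler, "On the Schmidt and analytic ranks for trilinear forms," arXiv preprint, 2021.

[14] W. Fulton, "Flags, Schubert polynomials, degeneracy loci, and determinantal formulas," *Duke Mathematical Journal*, 1992.

[15] J. Radhakrishnan, "An entropy proof of Bregman's theorem," *Journal of Combinatorial Theory, Series A*, 1997.

[16] S. Villányi, "Every $d(d+1)$-connected graph is globally rigid in $\mathbb R^d$," *Journal of Combinatorial Theory, Series B*, 2025.

[17] A. Singer and M. Cucuringu, "Uniqueness of low-rank matrix completion by rigidity theory," *SIAM Journal on Matrix Analysis and Applications*, 2010.

[18] M. Krivelevich, A. Lew, and P. Michaeli, "Minimum degree conditions for graph rigidity," arXiv preprint, 2024.

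[19] T. Jordán, X. Liu, and S. Villányi, "Degree sum conditions for graph rigidity," arXiv preprint, 2025.

[20] H. Derksen, V. Makam, and J. Zuiddam, "Subrank and optimal reduction of scalar multiplications to generic tensors," in *Computational Complexity Conference*, 2022.

[21] Q. Chen and K. Ye, "Bounds for geometric rank in terms of subrank," arXiv preprint, 2025.

[22] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[23] L. Asimow and B. Roth, "The rigidity of graphs," *Transactions of the American Mathematical Society*, 1978.
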